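# Predicting the Limit of Cover's Portfolio Algorithm Is Complete for Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let the stock vector $X\ge 0$ take finitely many rational values with rational probabilities, all written in binary. Cover's algorithm, also known as the EM or Richardson–Lucy iteration, converges to a log-optimal portfolio. We ask which one, when there are several. Let $b^\infty$ be the limit of the iteration, run in exact arithmetic from the uniform portfolio. For every fixed $0<\epsilon<1/2$, distinguishing $b_1^\infty\ge 1-\epsilon$ from $b_1^\infty\le\epsilon$ is shown to be complete for deterministic exponential time. It follows, with no unproved hypothesis, that no polynomial time procedure approximates the limit for all markets. This remains true for consistent linear systems with a strictly positive solution. The lower bound comes from making the iteration keep the tape of a Turing machine in the low order digits of a fixed number of holdings. The upper bound comes from the estimate $\|b^n-b^\infty\|_1\le K/\sqrt n$, in which $\ln K$ is polynomial in the size of the market.

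## I. Introduction

Consider a market with $m$ stocks and finitely many outcomes. Outcome $j$ has probability $p_j>0$, and in that outcome a unit invested in stock $i$ becomes $X_{ji}\ge0$. The data are rational, and the matrix $X$ has no zero row or column. The *size* $\nu$ of the market is the number of bits in its description. A portfolio $b$ is a probability vector on the stocks. Its returns and expected log return are

$$S_j(b)=\sum_i X_{ji}b_i,\qquad W(b)=\sum_j p_j\ln S_j(b). \tag{1.1}$$

A portfolio is optimal if it achieves $W^*=\max_b W(b)$.

*The Algorithm:* Start from $b^0=(1/m,\cdots,1/m)$ and set

$$b_i^{n+1}=b_i^n\alpha_i(b^n),\qquad \alpha_i(b)=\sum_j p_jX_{ji}/S_j(b). \tag{1.2}$$

Cover [1] proved that $W(b^n)\uparrow W^*$, and that $b^n$ converges if the market has full dimension. Csiszár and Tusnády [2] proved that $b^n$ always converges to an optimal portfolio $b^\infty$. The same iteration is used in deconvolution (Richardson [3], Lucy [4]) and in emission tomography (Vardi, Shepp, and Kaufman [5]). See Chu and Li [6] for a recent account of the rate at which $W(b^n)$ converges.

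When unknowns outnumber observations there may be many optimal vectors, and the algorithm chooses among them. For generalized iterative scaling, a close relative of (1.2), the choice is understood. From the uniform start on a consistent system, it selects the solution of maximum entropy (Darroch and Ratcliff [7], Byrne [8]). Byrne [9] lists the corresponding question for (1.2) as open. Pouchol and Verdier [10] identify the limit in special cases.

*Example:* Let $X=(2,0,1)$ with probability $2/3$ and $X=(0,2,1)$ with probability $1/3$. The optimal portfolios are those with $b_1-b_2=1/3$, and the one of maximum entropy has $b_1b_2/b_3^2=1$. Since $\alpha_3=(\alpha_1+\alpha_2)/2$, the algorithm never increases this ratio. Its first step lowers the ratio from $1$ to $8/9$. Thus the limit does not maximize entropy, and its position reflects the whole path taken.

We shall show that this dependence on the path is as complicated as it can be. Let EXP be the class of languages decidable in time $2^{\mathrm{poly}}$, where "poly" is a polynomial in the length of the input.

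**Theorem 1 (Completeness):** Fix $0<\epsilon<1/2$.

1) Given a market of size $\nu$ and an integer $k\ge1$, one can compute $b^\infty$ to within $2^{-k}$ in time $2^{\mathrm{poly}(\nu,k)}$.

2) For every language in EXP there is a polynomial time map from words to markets such that $b_1^\infty\ge1-\epsilon$ if the word is in the language and $b_1^\infty\le\epsilon$ if it is not. These markets have a strictly positive optimal portfolio. When identical stocks are merged, their optimal portfolios form a line segment with rational endpoints, which the map also supplies.

**Corollary:** There is a constant $c>0$ such that every deterministic algorithm computing $b_1^\infty$ to within $1/3$ takes more than $2^{\nu^c}$ steps on infinitely many markets.

*Proof:* By the time hierarchy theorem [11], some language in EXP cannot be decided in time $O(4^n)$ on words of length $n$. Part 2), with $\epsilon=1/10$, maps these words to markets of size at most $n^a$ for some $a$ and all $n\ge2$. Take $c=1/a$. □

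In particular, no variational principle that can be evaluated in polynomial time describes $b^\infty$, even approximately and even if its criterion depends on the whole market. This applies to the consistent case of Byrne's question. Indeed, if $b^*>0$ is optimal, the matrix $A_{ji}=p_jX_{ji}/S_j(b^*)$ has unit column sums and gives the same iteration as $X$. The optimal portfolios are then the nonnegative solutions of $Ab=p$.

The closest earlier results known to us establish hardness for polynomial space. They concern the simplex method (Fearnley and Savani [12]), the $k$-means method (Roughgarden and Wang [13]), and online gradient descent (Chatziafratis, Roughgarden, and Wang [14]). Such results exclude polynomial time only under a complexity hypothesis. To reach EXP we make polynomially many holdings store exponentially many bits, although we know the trajectory only roughly.

Symmetry makes this possible. We store a vector in the small differences among holdings that obey the same recursion. Our ignorance of the recursion then affects the length of the stored vector but hardly at all its direction.

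Sections II and III prove part 1). Sections IV–VI construct the market for part 2). Section VII shows that the algorithm simulates a Turing machine on this market, and Section VIII shows that the machine's answer decides the limit.

## II. Preliminary Lemmas

A portfolio $b$ is optimal if and only if $\alpha_i(b)\le1$ for all $i$, with equality when $b_i>0$. All optimal portfolios have the same returns $S_j^*$, by strict concavity of the logarithm. Write $W_n=W(b^n)$ and $\alpha^n=\alpha(b^n)$. We shall use Cover's inequality [1, Theorem 1],

$$W_{n+1}-W_n\ge\sum_i b_i^{n+1}\ln\frac{b_i^{n+1}}{b_i^n}=\sum_i b_i^n(\alpha_i^n\ln\alpha_i^n-\alpha_i^n+1)\ge0. \tag{2.1}$$

The first lemma is due to Csiszár and Tusnády [2].

**Lemma 1:** If $c$ is optimal, then $\sum_i c_i\ln b_i^n$ is nondecreasing in $n$ and at least $-\ln m$. Moreover,

$$\sum_{n\ge0}(W^*-W_n)\le\ln m,\qquad W^*-W_n\le(\ln m)/n. \tag{2.2}$$

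*Proof:* If $c_i>0$, the numbers $p_jX_{ji}/S_j^*$ sum to one over $j$. Jensen's inequality gives $\ln\alpha_i^n\ge\sum_j(p_jX_{ji}/S_j^*)\ln(S_j^*/S_j(b^n))$. Hence $\sum_i c_i\ln\alpha_i^n\ge W^*-W_n$. Now sum over $n$, and use the monotonicity of $W_n$. □

The next lemma is a form of Stewart's bound on scaled projections [15].

**Lemma 2:** For each rational matrix $A$ there is a number $\chi$, with $\ln\chi$ polynomial in the size of $A$, having the following property. If $w$ is in the row space of $A$, and $u_iw_i>0$ whenever $u_i\ne0$, then $\|u\|_1\le\chi\|Au\|_1$.

*Proof:* Consider the polyhedron of vectors $e$ such that $Ae=Au$, $e_iu_i\ge0$ for all $i$, and $e_i=0$ whenever $u_i=0$. A direction of recession $e$ satisfies $Ae=0$, hence $w^te=0$, hence $e=0$. So $u$ is a convex combination of vertices. Each vertex is supported on linearly independent columns of $A$, and is bounded as required by Cramer's rule. □

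Finally, we put computation in a convenient form. The coding of a tape by a positional expansion is that of Moore [16] and of Siegelmann and Sontag [17].

**Lemma 3:** Fix a language in EXP. There is a constant $d$ such that from each word one can compute, in polynomial time, a polynomially bounded integer $\ell$ and $d\times d$ integer matrices $M_+,M_-$ with entries of magnitude $2^{O(\ell)}$, with the following property. The sequence

$$z_0=e_1,\qquad z_{k+1}=M_{\operatorname{sgn}z_{k,1}}z_k \tag{2.3}$$

has $z_{k,1}\ne0$ for all $k$, and for $T=2^\ell$ the word is accepted if and only if $z_{T,1}>0$. The integer $\ell$ may be taken larger than any given constant.

*Proof:* Take a one-tape machine with symbols $\pm1$ that halts in fewer than $2^\ell$ steps, scanning its answer. Let a halting configuration be its own successor.

Represent an eventually constant half-tape $a_0,a_1,\cdots$ by integers $(x,u)$ with $u>0$ and $x/u=\sum_i a_i3^{-i}$. Then $\operatorname{sgn}x=a_0$. Removing $a_0$ is the map $(x,u)\mapsto(3x-3a_0u,u)$, and prefixing $a$ is the map $(x,u)\mapsto(x+3au,3u)$.

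Use one block of four coordinates for each state. Represent a configuration by the vector $y$ with the two half-tapes in the block of the current state and zeros elsewhere. The scanned symbol is the sign of a linear form $f(y)$, and a step is $y\mapsto M'_{\operatorname{sgn}f(y)}y$ for fixed integer matrices $M'_\pm$. To load the initial configuration $y^{\rm in}$, add a first coordinate $a$ and put

$$M_\pm(a,y)=(f(y'),y'),\qquad y'=M'_\pm y+(a-f(y))\,y^{\rm in}.\qquad\square$$

## III. Rate of Convergence of the Portfolios

**Theorem 2 (Rate):** For every market of size $\nu$ and all $n\ge1$,

$$\|b^n-b^\infty\|_1\le K/\sqrt n,\qquad K=2^{\mathrm{poly}(\nu)}. \tag{3.1}$$

*Proof:* The symbols $K_1,K_2$ denote numbers of the form $2^{\mathrm{poly}(\nu)}$. Scale each row of $X$ to have largest entry one. Since $S_j\le1$, optimality and strong concavity give

$$W^*-W_n\ge\tfrac12\sum_j p_j(S_j(b^n)-S_j^*)^2 .$$

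For $n\ge1$ the stocks that pay in outcome $j$ hold at least $p_j$, so $S_j(b^n)\ge2^{-\mathrm{poly}(\nu)}$. Thus (2.2) yields

$$\|S(b^n)-S^*\|_1\le K_1/\sqrt n,\qquad|\alpha_i^n-\alpha_i(b^\infty)|\le K_1/\sqrt n. \tag{3.2}$$

Fix integers $n''>n\ge16K_1^2$, and let $\Omega$ be the maximum of $\|b^k-b^n\|_1$ over $n\le k\le n''$. For $n<n'\le n''$ put

$$u=b^{n'}-b^n,\qquad w=\sum_{k=n}^{n'-1}(\alpha^k-\mathbf 1).$$

The vector $w$ is in the row space of the matrix $A$ obtained by adjoining a row of ones to $X$.

Call $i$ *exceptional* if $u_i\ne0$ and $u_iw_i\le0$. Since $\ln(b_i^{n'}/b_i^n)\le w_i$, an exceptional $i$ has $u_i<0\le w_i$. In particular $\alpha_i^k\ge1$ for some $k\ge n$. As $\alpha_i(b^\infty)\le1$, it follows from (3.2) that $|\alpha_i^k-1|\le2K_1/\sqrt n\le1/2$ for all $k\ge n$. In this range,

$$\ln\alpha\ge\alpha-1-(\alpha-1)^2,\qquad\alpha\ln\alpha-\alpha+1\ge(\alpha-1)^2/4.$$

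The first inequality gives $|u_i|\le b_i^n\sum_{k=n}^{n'-1}(\alpha_i^k-1)^2$. Write $b_i^n\le b_i^k+|b_i^k-b_i^n|$, and apply the second inequality with (2.1) and (2.2). We obtain

$$\sum_{i\text{ exceptional}}|u_i|\le\frac{4\ln m}{n}+4K_1^2\,\Omega\,\frac{n''-n}{n}. \tag{3.3}$$

Apply Lemma 2 to $u$ with its exceptional coordinates set to zero. We have $\|Au\|_1\le2K_1/\sqrt n$ by (3.2). Using (3.3) and maximizing over $n'$, we find

$$\Omega\le K_2/\sqrt n+K_2\,\Omega\,(n''-n)/n.$$

If also $n\ge4K_2$, take $n''=n+\lfloor n/(2K_2)\rfloor$. Then $\Omega\le2K_2/\sqrt n$ and $n''\ge n(1+1/(4K_2))$. Summing over successive blocks of this kind gives (3.1). Smaller $n$ are covered by enlarging $K$. □

*Proof of Theorem 1, part 1):* It suffices to approximate $b^n$ for $n=\lceil4^{k+1}K^2\rceil$. One step of (1.2) at most doubles the largest error in the logarithms of the holdings, and it involves no subtraction. Floating point arithmetic with $O(n+k+\nu)$ bits therefore suffices. □

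## IV. The Program

Fix a word, and take $d,\ell,T,M_\pm$ from Lemma 3. Let $M_0$ be the largest magnitude of an entry of $M_\pm$. Put $R=T^2$ and $q=\lceil7/\epsilon\rceil$. An integer $G\ge100$, depending only on $d$, will be chosen in Section VII. Asymptotic notation refers to $\ell\to\infty$, with implied constants depending only on $d,q,G$. We assume throughout that $\ell$ is large.

The computation takes place in eight groups of stocks, called *banks*.

- Banks $\mathsf U$ and $\mathsf V$ hold the vector $z_k$. Each has $2d$ stocks, indexed by $(i,\pm)$.
- Banks $\mathsf A,\mathsf B,\mathsf O$ hold one number each. Each has two stocks, indexed by $\pm$.
- Banks $\mathsf C_1,\mathsf C_2,\mathsf C_3$ have one stock each.

There are six *links*. Each joins two banks, and has a matrix and a stock called its *switch*.

| From | To | Matrix | Switch |
|---|---|---|---|
| $\mathsf U$ | $\mathsf V$ | $I$ | $\mathsf C_1$ |
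| $\mathsf U$ | $\mathsf A$ | $e_1^t$ | $\mathsf C_1$ |
| $\mathsf A$ | $\mathsf B$ | $1$ | $\mathsf C_2$ |
| $\mathsf A$ | $\mathsf O$ | $1$ | $\mathsf C_3$ |
| $\mathsf V$ | $\mathsf U$ | $M_+/M_0$ | $\mathsf A_+$ |
| $\mathsf V$ | $\mathsf U$ | $M_-/M_0$ | $\mathsf A_-$ |

An *instruction* $[\beta,\beta']$ has a *source* bank $\beta$ and a *control* bank $\beta'$. Its purpose is to move the contents of the source along those of its links whose switch is in the control bank. A link may be traversed in either direction. An instruction $[\beta]$ has no control bank, and its purpose is to erase the source.

*The Program:* Perform $[\mathsf U]$ a total of $R^3$ times, then $[\mathsf A]$, then $[\mathsf A,\mathsf C_1]$. After this prologue, perform the following round for $k=0,1,\cdots,T$.

1) Perform each of $[\mathsf V]$, $[\mathsf A]$, $[\mathsf B]$ a total of $R^3$ times.
2) Perform $[\mathsf U,\mathsf C_1]$.
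3) Perform the pair $[\mathsf A,\mathsf C_2]$, $[\mathsf B,\mathsf C_2]$ a total of $R^2$ times.
4) Perform $[\mathsf V,\mathsf A]$ if $k<T$, and $[\mathsf A,\mathsf C_3]$ if $k=T$.

We lay the instructions along an axis $t$, giving each nine unit intervals, called *slots*. Define $J$ so that the program occupies $[0,J-1]$. Thus $R^3\le J=2^{O(\ell)}$.

Each bank $\beta$ has a *level* $\sigma_\beta(t)$, $0\le t\le2J$, which is linear between integers. For $t\ge J$ all levels equal $G^{-100}$. Within an instruction, number the integer points $0,\cdots,9$. The levels there equal $1+1/J$, with these exceptions:

- the control bank has level $G^{-100}$ at points $1,\cdots,7$;
- the source has level $G^{-100}$ at points $3,4,5$;
- bank $\mathsf B$ in $[\mathsf A,\mathsf C_2]$, and bank $\mathsf A$ in $[\mathsf B,\mathsf C_2]$, have level $G$ at points $1,\cdots,7$;
- bank $\mathsf O$ in $[\mathsf A,\mathsf C_3]$ has level $J^3$ at points $1,\cdots,7$.

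The levels do not depend on the course of the computation. They can therefore be supplied by a clock.

## V. The Clock

A *network* is a list of functions on $[0,2J]$ of the form

$$f_1(t)=t,\qquad f_i=\Big(c_i-\sum_{1\le j<i}c_{ij}f_j\Big)_+,\quad2\le i\le r, \tag{5.1}$$

with rational coefficients and $c_{ij}\ge0$. The sign restriction costs nothing, since $f_j=K-(K-f_j)_+$ for any upper bound $K$ on $f_j$. Networks can therefore form linear combinations, maxima, minima, and Boolean operations. The next proof uses two standard devices, folding [18] and bit extraction [19].

**Lemma 4:** In time polynomial in $\ell$ one can construct a network containing, for each bank $\beta$, a function $f_{i(\beta)}$ with $|G^{-100}+f_{i(\beta)}-\sigma_\beta|\le1/(8J)$.

*Proof:* We have $\sigma_\beta(t)=\sum_j\sigma_\beta(j)(1-|t-j|)_+$. The sum over even $j$ is $w(t)\sigma_\beta(j(t))$, where $j(t)$ is the nearest even integer and $w(t)$ is the distance to the nearest odd integer. The function $w$ is a composition of $O(\log J)$ folds $t\mapsto|t-2^i|$.

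The binary digits of $j(t)$ are found by successive comparisons and subtractions. With steep ramps for the comparisons, they are exact whenever $w(t)\ge J^{-6}$. From these digits a Boolean circuit of polynomial size computes the indicators $I_v$ of the at most three values $v$ of $\sigma_\beta(j(t))$. Clip these indicators to $[0,1]$. Then $\sum_v v\min(w,I_v)$ is everywhere within $3J^{-3}$ of the sum over even $j$.

Treat odd $j$ in the same way, add the results, subtract $G^{-100}$, and take the positive part. □

Let $\Gamma\ge J^3$ bound $r$, the numbers $|c_i|$ and $\sum_jc_{ij}$, and the Lipschitz constants of the $f_i$. Let $P\ge\Gamma^{2r}$ be a power of two. We can compute such $\Gamma$ and $P$ with $\log P$ polynomial in $\ell$. Put

$$L=P^6,\quad N=2JL,\quad N'=JN\le P^7,\quad h=R/L,\quad\delta=P^{-20},\quad\kappa=P^{-30}. \tag{5.2}$$

Iteration $n$ will correspond to the point

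$$t(n)=2J(1-N/n)_+ .$$

This function is $1/L$-Lipschitz, with $t(N)=0$ and $t(2N)=J$. Each slot in $[0,J]$ lasts between $L-1$ and $4L+1$ iterations.

A *gate* with input $s(n)>0$ is a sequence $y(n)\in[\delta/2,2]$, $n\ge1$, such that

$$y(n+1)=\delta(n)+\frac{y(n)}{y(n)+s(n)},\qquad\delta/2\le\delta(n)\le2\delta. \tag{5.3}$$

Let $x_0(n)=1+O(\kappa)$. The clock consists of gates $y_0,\cdots,y_r$ with inputs

$$s_0=x_0,\qquad s_1=\Big(1-\frac{2J}P\Big)x_0+\frac{2JN}Py_0,\qquad s_i=\Big(1-\frac{c_i}P\Big)x_0+\sum_{1\le j<i}c_{ij}y_j\quad(i\ge2).$$

Its outputs are

$$s_\beta=G^{-100}x_0+Py_{i(\beta)}+P^5y_0. \tag{5.4}$$

These always lie between $G^{-100}/2$ and $3P^5$.

**Lemma 5:** If $y_0(1)=1+O(\delta)$, then $s_\beta(n)\ge3/2$ for $1\le n\le P^5/2$, and

$$|s_\beta(n)-\sigma_\beta(t(n))-P^5/n|\le1/(4J),\qquad P^5/2\le n\le N'. \tag{5.5}$$

If instead $x_0$ and all the gates are constant in $n$, then $s_\beta\le1/2$.

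*Proof:* Put $\eta=P^{-2}$ and $\tau=8P^4$. We first show that if a gate has $a\le(1-s)_+\le b$ for $\tau$ consecutive iterations, then at their end

$$a-\eta\le y\le b+\eta. \tag{5.6}$$

For the lower bound we may assume $a>\eta$. The next value of $y$ is then at least $\min(y,a-\eta)/(1-\eta)$, and $(1-\eta)^{-\tau}\delta/2\ge1$. For the upper bound put $\bar y=\max(y,b+\eta)$. The next value is at most $2\delta+\bar y/(1+\eta)\le\bar y-\eta^2/4$, and $\tau\eta^2/4=2$. This proves (5.6).

The map $y\mapsto y/(1+y)$ is 1-Lipschitz and sends $1/n$ to $1/(n+1)$. Hence $y_0(n)=1/n+O(n\delta)$. This gives the first claim, and also $P(1-s_1(n))_+=t(n)+O(P^{-6})$ for $n\le N'$.

In $\tau$ iterations $t(n)$ moves by at most $8P^{-2}$. So (5.6) and induction on $i$ give

$$|Py_i(n)-f_i(t(n))|\le E_i/P,\qquad1+i\tau\le n\le N',$$

where $E_1=2$ and $E_i=\Gamma E_{i-1}+2$. Since $E_r/P\le\Gamma^{-r}$ and $1+r\tau\le P^5/2$, Lemma 4 yields (5.5).

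In the constant case (5.3) gives $y_0=O(\sqrt\delta)$, so that $P(1-s_1)_+=2J+O(P^{-3})$. The same induction applies with $t=2J$, and $s_\beta=G^{-100}+o(1)$. □

## VI. The Market

We give the outcomes weights $p_j$ with total $Z$, to be normalized at the end, and work with the holdings $v=Zb$. From now on $S_j=\sum_iX_{ji}v_i$. An outcome is specified by its weight and by its return $S_j$, a linear form in the holdings. In these terms, (1.2) divides the weight of each outcome among the stocks in proportion to their contributions to its return.

A stock of *multiplicity* $k$ stands for $k$ identical stocks. Their total holding obeys the same recursion and starts $k$ times as large. Lemma 1 holds for these merged holdings, with $m$ counting multiplicities.

### A. The Light Stocks

Each light stock has a rank. A stock of rank $k$ has *scaled holding* $v/\kappa^k$, and an outcome of rank $k$ and *scaled weight* $p$ has weight $p\kappa^k$. We name the stocks by their scaled holdings:

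- $x_0$ has rank $1$;
- the clock stock $y_i$ has rank $i+2$;
- the bank stocks $x_a$ have rank $r+3$;
- two *guards* $y_\pm$, with inputs $s_\pm=x_0/4+10x_{\mathsf O_\pm}$, have rank $r+4$.

Stock $\mathsf A_+$ has multiplicity two. Write $\bar x_\beta=\sum_{a\in\beta}x_a$. For a link with matrix $M$, define

$$Q_{(j,\varsigma'),(i,\varsigma)}=\tfrac12(1+\varsigma\varsigma'M_{ji}),\qquad\varsigma,\varsigma'=\pm1. \tag{6.1}$$

The entries of $Q$ lie in $[0,1]$, and every row and column has average $1/2$.

The light outcomes are as follows. Outcomes of weight zero are omitted.

| For each | Rank | Return | Scaled weight |
|---|---|---|---|
| (one outcome) | $1$ | $x_0$ | $\omega_0$ |
| clock stock or guard $y$, with input $s$ | that of $y$ | $y+s$ | $1$ |
| the same | that of $y$ | $y$ | $\delta_y$ |
| bank $\beta$ | $r+3$ | $\bar x_\beta+s_\beta$ | $\omega_\beta$ |
| link from $\beta$ to $\beta'$ with switch $e$, and $a\in\beta$, $a'\in\beta'$ | $r+3$ | $x_0+x_a+x_{a'}$ | $h(1-Q_{a'a})$ |
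| the same | $r+3$ | $x_0+x_a+x_{a'}+x_e$ | $hQ_{a'a}$ |

### B. The Heavy Stocks

Put

$$\pi=\kappa^{r+5},\qquad\mu=(\log_2\pi)^{-2},\qquad\gamma=1/(RN).$$

There are five heavy stocks, with holdings $v_1,\cdots,v_5$ and multiplicities $1,q,q^{2q},1,1$. They appear in four outcomes, with weights $p_1,p_2,\gamma\pi,\pi$ and returns

$$\begin{aligned}
S_1&=v_1+(1-\mu)v_2+(1-\gamma)(1-q\mu)v_3,\\
S_2&=\mu v_2+(1-\gamma)q\mu v_3+(1-2g^*)v_4+(1-g^*)v_5,\\
S_3&=v_3,\\
S_4&=(2v_4+v_5)/\pi+P^{10}y_+.
\end{aligned} \tag{6.2}$$

Both $m$ and $1/\mu$ are polynomially bounded in $\ell$, and

$$\mu m=o(1),\qquad\mu\ln P\le\mu\ln(1/\pi)=o(1),\qquad\ln m=o(\ln P). \tag{6.3}$$

### C. The Optimal Portfolios

**Lemma 6:** One can compute in polynomial time rational parameters

$$\omega_0=1+O(\kappa),\quad\delta_y=\delta+O(\kappa),\quad\omega_\beta=1-O(h),\quad0<g^*\le\pi/\mu,$$

and $p_1=1+O(\pi)$, $p_2=4\mu+O(\pi)$, for which the optimal holdings are as follows. The light stocks have fixed positive rational holdings, and

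$$(v_1,\cdots,v_5)=\big(1-(1-\mu)u,\;u,\;\pi,\;(1+u)\mu,\;(3-2u)\mu\big),\qquad0\le u\le\frac1{1-\mu}. \tag{6.4}$$

*Proof:* We choose the holdings first and then make them stationary. Set $x_0=1$. For each clock stock in turn, find by bisection a dyadic $y\in(0,2]$ with

$$|y-y/(y+s)-\delta|\le\kappa.$$

This takes $O(\log P)$ steps, since $s\ge1/4$. These values are constant gates, so $s_\beta\le1/2$ by Lemma 5. Divide the total $\bar x_\beta=1-s_\beta$ equally among the stocks of $\beta$. Then choose $y_+=y_-$ by bisection as before.

The four returns (6.2) are constant along (6.4). Set $g^*=1/S_4$, $p_1=S_1$, and $p_2=S_2$. Substitution shows that $\alpha_i=1$ for all five heavy stocks.

The contribution of the links and guards to $\alpha_a$ is $O(h)$. It is the same for all $a\in\beta$, because each $Q$ has constant row and column averages and $y_+=y_-$. Let $\omega_\beta$ be one minus this contribution. Then $\alpha_a=1$.

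A light stock receives a scaled amount $O(\kappa)$ from the outcomes that are not of its own rank. We may therefore choose $\omega_0$ and the $\delta_y$, within the stated ranges, so that $x_0$, the clock stocks, and the guards are reproduced exactly.

Now $\alpha=\mathbf 1$ along (6.4), so these holdings are optimal. Conversely, any optimal holdings have the same returns. The returns determine $x_0$, the clock stocks, the guards, and the bank totals. The links with switches $\mathsf C_i$ then determine the differences within each bank. Finally, (6.2) leaves only the segment (6.4). □

This completes a polynomial time construction, with $Z=1+4\mu+O(\kappa)$. It remains to follow the algorithm from the uniform start.

## VII. Simulation

In the first iteration, each light outcome goes almost entirely to the stocks of its own rank. In particular $y_0(1)=1+O(\delta)$ and $y_\pm(1)\ge1/2$. Each bank receives $1+o(1)$, divided in proportion to multiplicity up to errors $O(h)$.

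For all $n\ge1$ we have $x_0=1+O(\kappa)$ and $\bar x_\beta\le2$, and the clock stocks and guards obey (5.3). Thus Lemma 5 applies. In particular, $s_\beta$ is within $1/(2J)$ of the level of $\beta$ for $N\le n\le N'$.

**Definition:** The *signal* $\theta_\beta$ of a bank is the vector $(\ln x_a)_{a\in\beta}$, modulo constant vectors. Its norm is its largest entry minus its smallest. A bank is *dormant* if $\bar x_\beta\le\zeta$, where $\zeta=e^{-R^2}$.

For a vector $z$, let $\hat z$ be the signal with entries $\pm z_i/2$. Then $\|\hat z\|=\|z\|_\infty$, and (6.1) gives

$$Q\hat z=\widehat{Mz},\qquad Q^t\hat z=\widehat{M^tz}. \tag{7.1}$$

We identify the signal of a two-stock bank with the number $\ln(x_+/x_-)$.

The multiplier of a stock $a\in\beta$ is

$$\alpha_a=\frac{\omega_\beta}{\bar x_\beta+s_\beta}+\text{link terms}. \tag{7.2}$$

With $F(x)=1/(x_0+x)$, each pair $(a,a')$ of a link with switch $e$ contributes

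$$h(1-Q_{a'a})F(x_a+x_{a'})+hQ_{a'a}F(x_a+x_{a'}+x_e) \tag{7.3}$$

to both $\alpha_a$ and $\alpha_{a'}$, and it contributes the second summand to $\alpha_e$. The link terms total $O(h)$. For bank $\mathsf O$ the guards add a further nonnegative term $O(\kappa)$. Its total effect on $\theta_{\mathsf O}$ up to time $N'$ is $O(\kappa P^5N')=o(1)$, and we omit it from the estimates for signals.

**Lemma 7:** Every bank has $\bar x_\beta\le1/100$ for $20\le n\le N$. At time $N$ all banks are dormant, $\theta_{\mathsf A}=\ln2+o(1)$, and all other signals are $o(1)$. In every instruction,

1) the control bank has total at least $1/2$ between points 2 and 7;
2) the source has total at least $1/2$ between points 4 and 5, and is dormant before point 2 and after point 7;
3) all other banks are dormant throughout.

*Proof:* For $n\le P^5/2$, each total is multiplied by at most $3/4$ per iteration. After that, whenever the level is at least $1+1/J$, it is multiplied by at most $1-1/(4J)$. One slot at such a level makes a bank dormant, and a dormant bank stays dormant at such levels. This proves all the upper bounds.

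The link terms of two stocks in the same bank differ by $O(h\sum_\beta\bar x_\beta)$, and $1/\alpha_a=O(P^5)$. So between times $1$ and $N$ the signals change by $O(hP^5(1+N\zeta))=o(1)$.

For the lower bounds, the reciprocal $u=1/\bar x_\beta$ satisfies

$$u(n+1)\le(1+s_\beta(n)u(n))/\omega_\beta. \tag{7.4}$$

Consider a time at which the level of a source or control bank reaches $G^{-100}$. We had $u\le2$ at time 1 and, inductively, at its last use. Since then the bank has had level $G$ in at most one instruction. That instruction contributes at most $37L\ln(2G)$ to $\sum\ln\max(1,s_\beta)$. By Lemma 5, all other iterations together contribute at most $4N/J+O(P^5\ln P)\le9L$.

Hence (7.4) gives $\ln u\le50L\ln G$. While the level is $G^{-100}$, we have

$$u(n+1)\le1.1+3G^{-100}u(n). \tag{7.5}$$

Thus $u\le2$ after one slot, and this persists until the level changes. □

In the instruction $[\mathsf V,\mathsf A]$ we assume that one of $x_{\mathsf A_+},x_{\mathsf A_-}$ stays below $\zeta$; this is verified in the proof of Theorem 3. Call a link *active* in an instruction if one of its ends is the source and its switch is a stock of the control bank, other than the stock just mentioned. Call the other end a *target*. If the link is traversed backward, $Q$ below stands for its transpose.

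**Lemma 8:** There are constants $0<c<1<C$, depending only on $d$, with the following properties. Let the source of an instruction have initial signal $\theta$. For a target whose level at points $1,\cdots,7$ is $\sigma$, let $\lambda$ denote some number in $[c\sigma,CG^{100}\sigma]$.

1) Suppose $\|\theta\|\le1$. Then the final signal of the source has norm at most $e^{-cR}\|\theta\|+L^3\zeta$. Each target's signal changes by $\lambda Q\theta$, with error at most $L^3(\|\theta\|^2+\zeta)$.

2) Suppose the source is $\mathsf A$ or $\mathsf B$, the instruction is not $[\mathsf A,\mathsf C_1]$, and $\theta$ is arbitrary. Up to errors $L^3\zeta$, the source's signal changes by $-\Delta$ and the signal of the target, if any, changes by $\lambda\Delta$. Here $\Delta$ has the sign of $\theta$, and
$$\min(cR,|\theta|/2)\le|\Delta|\le\min\big(CR,(1-e^{-CR})|\theta|\big).$$

3) The signal of the control bank stays within $CR$ of its initial value. The signals of all remaining banks change by at most $L^3\zeta$.

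*Proof:* In this proof $c$ and $C$ may change from line to line. In (7.3), set to zero the holdings of the dormant banks and, in $[\mathsf V,\mathsf A]$, the smaller holding of $\mathsf A$. Since $hJ^3=o(1)$, this changes each $\ln\alpha_a$ by $O(\zeta)$.

Consider a dormant bank. A link whose switch is zero contributes equally to all its stocks, because $Q$ drops out of (7.3). So does a link whose other end is dormant, because $Q$ has constant row and column averages. If the bank is $\mathsf A$, its stocks also receive terms as switches. These too are equal, because at least one of $\mathsf U,\mathsf V$ is dormant and both matrices $Q$ have all averages $1/2$.

Thus a dormant bank's signal changes by $O(\zeta)$ per iteration, unless it is a target and the source is not dormant. The control bank's signal changes by at most $Ch$ per iteration, and $hL=R$. This proves 3), and shows that for the source and targets only the iterations between points 2 and 7 matter.

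Every bank linked to the source is dormant. Hence the link terms of a source stock $a$ equal $h\Phi_n(x_a)$, where $\Phi_n$ is a positive combination of translates of $F$ *that does not depend on $a$*. So

$$\ln\alpha_a=\varphi_n(x_a)+O(\zeta),\qquad\varphi_n(x)=\ln\Big(\frac{\omega_\beta}{\bar x_\beta(n)+s_\beta(n)}+h\Phi_n(x)\Big). \tag{7.6}$$

On $[0,2]$ we have $chG^{-100}\le-\varphi_n'\le Ch$ and $\varphi_n''=O(h)$. Between points 4 and 5 we have $-\varphi_n'\ge ch$.

For a stock $a'$ of a target, whose link has switch $e$,

$$\alpha_{a'}=H_n-h\sum_aQ_{a'a}\Psi_n(x_a)+O(h\zeta),\qquad\Psi_n(x)=F(x)-F(x+x_e), \tag{7.7}$$

where $H_n=(1+o(1))/\sigma$ does not depend on $a'$. Since $1/3\le x_e\le2$, we have $c\le-\Psi_n'\le C$ and $\Psi_n''=O(1)$ on $[0,2]$.

*Part 1:* The map $u\mapsto u+\varphi_n(e^u)$ is increasing and 1-Lipschitz for $e^u\le2$. So the norm of the source's signal never exceeds $\|\theta\|+O(L\zeta)$. Between points 4 and 5 all source holdings are then at least $c$, and the Lipschitz constant on their range is at most $1-ch$. This gives the first claim.

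Next expand (7.6) and the logarithm of (7.7) about the geometric mean of the source holdings. The constant terms do not depend on $a$ or $a'$. Up to errors $O(\|\theta\|^2+\zeta)$, one iteration multiplies the source's signal $\theta(n)$ by a scalar $1-\rho_n$ and adds $\lambda_n\rho_nQ\theta(n)$ to the target's signal. Here

$$0<\rho_n\le Ch,\qquad c\sigma\le\lambda_n\le CG^{100}\sigma, \tag{7.8}$$

and $\rho_n\ge ch$ between points 4 and 5. Without the errors, the target would receive $\lambda Q\theta$ with

$$\lambda=\sum_n\lambda_n\rho_n\prod_{n'<n}(1-\rho_{n'}).$$

The coefficients of the $\lambda_n$ have sum between $1-e^{-cR}$ and $1$. Over $O(L)$ iterations the errors accumulate to $O(L^2(\|\theta\|^2+\zeta))$. This proves 1).

*Part 2:* Here $Q$ is the $2\times2$ identity, and $x_+-x_-=\bar x_\beta\tanh(\theta(n)/2)$. Apply the mean value theorem to (7.6) and (7.7). Up to errors $O(\zeta)$, one iteration subtracts $\rho_n\tanh(\theta(n)/2)$ from the source's signal and adds $\lambda_n$ times this amount to the target's. Again (7.8) holds, and $\rho_n\ge ch$ between points 4 and 5.

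Keep these coefficients and drop the errors. The recursion for the source is 1-Lipschitz, so the final signals change by $O(L^2\zeta)$. The source's signal now keeps its sign, and its magnitude falls by at most $Ch\min(1,|\theta(n)|)$ per iteration. This gives the upper bound on $|\Delta|$. If the magnitude stays above $|\theta|/2$, it loses at least $cR\tanh(|\theta|/4)$ between points 4 and 5. This gives the lower bound. □

We now fix $G\ge100$ so that $cG\ge6$ and $c^2G\ge C+2$.

**Theorem 3 (Simulation):** At the end of the program, $\theta_{\mathsf O}$ has the sign of $z_{T,1}$, and $|\theta_{\mathsf O}|\ge c^2J^3R/2$.

*Proof:* Call a quantity *negligible* if it is at most $e^{-R^2/2}$ in magnitude. The errors $L^3\zeta$, summed over the whole program, are negligible.

We claim that at the start of round $k$, for suitable $a_k>0$ and $\eta_k=o(1)$,

$$\|\theta_{\mathsf U}-a_k\hat z_k\|\le a_k\eta_k,\qquad\|\theta_{\mathsf V}\|=o(1),\qquad\theta_{\mathsf A},\theta_{\mathsf B}=O(R^3). \tag{7.9}$$

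The prologue first makes $\theta_{\mathsf U}$ negligible. By both parts 1) and 2) of Lemma 8, the instruction $[\mathsf A]$ then leaves $e^{-CR}/2\le\theta_{\mathsf A}\le e^{-cR}$. By (7.1), the instruction $[\mathsf A,\mathsf C_1]$ establishes (7.9) for $k=0$, with $a_0=\lambda\theta_{\mathsf A}$ and $\eta_0\le e^{-cR/2}$.

Below we shall set $a_{k+1}=\lambda\lambda'a_k/M_0$, with $\lambda,\lambda'$ bounded above and below by positive constants. Thus $a_{k+1}/a_k$, its reciprocal, and $\|z_{k+1}\|_\infty/\|z_k\|_\infty$ are at most $2^{O(\ell)}$. Since $\ell T=o(R)$, we have, uniformly for $k\le T$,

$$e^{-CR-o(R)}\le a_k\le e^{-cR+o(R)},\qquad\|z_k\|_\infty\le e^{o(R)},\qquad L^3=e^{o(R)}. \tag{7.10}$$

Assume (7.9) at the start of round $k$. Step 1) makes $\theta_{\mathsf V},\theta_{\mathsf A},\theta_{\mathsf B}$ negligible. Indeed, $O(R^2)$ erasures bring $\theta_{\mathsf A}$ or $\theta_{\mathsf B}$ below one in magnitude, and $O(R)$ erasures make any signal of norm at most one negligible.

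Step 2) gives

$$\theta_{\mathsf V}=\lambda a_k(\hat z_k+o(1)),\qquad\theta_{\mathsf A}=\lambda''a_k(z_{k,1}+o(1)),$$

where $\lambda''\ge c$. As $z_{k,1}$ is a nonzero integer, $\theta_{\mathsf A}$ has its sign and $|\theta_{\mathsf A}|\ge e^{-2CR}$. Suppose the sign is positive; the other case is symmetric.

In step 3), the target of each instruction starts with a signal that is positive or negligible. If the source has signal $\theta\ge e^{-2CR}$, then part 2) of Lemma 8 and the choice of $G$ leave the target with at least $\min(2\theta,(C+1)R)$. This target is the next source. After $O(R)$ instructions, therefore, every source has signal at least $2cR$.

From then on, up to negligible errors, each pair of instructions takes at most $CR$ from $\theta_{\mathsf A}$ and returns at least $(C+2)R$. Hence $\theta_{\mathsf A}\ge R^3/2$ at the end of step 3). Each instruction adds only $O(R)$, so $\theta_{\mathsf A}$ and $\theta_{\mathsf B}$ are $O(R^3)$.

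Let $k<T$. In step 4) the signal $\theta_{\mathsf A}$ changes by $O(h)$ per iteration, directly from (7.2). It therefore stays above $R^3/3$, and $x_{\mathsf A_-}\le\zeta$, as was assumed. The only active link has matrix $M_+/M_0$. By part 1) of Lemma 8, bank $\mathsf U$ receives $a_{k+1}\hat z_{k+1}$ plus an error, where $a_{k+1}=\lambda\lambda'a_k/M_0$, and $\theta_{\mathsf V}$ remains $o(1)$.

The old relative error $\eta_k$ has been multiplied by at most $2^{O(\ell)}$. The new errors are the quadratic terms of Lemma 8, the remainder left in $\mathsf U$ by step 2), and negligible terms. By (7.10), each is at most $a_ke^{-cR+o(R)}$. Thus

$$\eta_{k+1}\le2^{O(\ell)}\eta_k+e^{-cR/2},$$

and $\eta_k\le e^{-cR/3}$ for all $k\le T$. This proves (7.9).

In the last round, $\theta_{\mathsf O}$ is still $o(1)$ before step 4). Part 2) of Lemma 8, with $\sigma=J^3$ and $|\Delta|\ge cR$, completes the proof. □

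The guard $y_+$ turns the answer into a sudden event.

**Lemma 9:** If the word is rejected, then $y_+(n)\ge1/P$ for $1\le n\le N'$. If it is accepted, there is an $n_0\in[2N,3N]$ such that $y_+(n)\ge1/P$ for $1\le n\le n_0$, and $y_+(n)\le4\delta$ for $n_0+O(\ln P)\le n\le N'$.

*Proof:* From the end of the program until time $N'$, the signal $\theta_{\mathsf O}$ changes by $O(hN')=O(J^2R)$. By Theorem 3 it keeps its sign, and its magnitude stays above $J$.

The last instruction multiplies $\bar x_{\mathsf O}$ by at most $(2/J^3)^L$. The following slot multiplies it by at most $(3G^{100})^{4L+1}$. So $\mathsf O$ remains dormant until time $2N$. On the other hand, (7.4) gives $\ln(1/\bar x_{\mathsf O}(2N))=O(L\ln J)$.

Let $n_0$ be the first time after $2N$ with $\bar x_{\mathsf O}\ge1/100$. By (7.5), we have $n_0\le3N$, and $\bar x_{\mathsf O}\ge1/2$ for $n_0<n\le N'$.

Now $1/y_+(n+1)\le1+s_+(n)/y_+(n)$. We always have $s_+\le21$, and $s_+\le1/2$ whenever $x_{\mathsf O_+}\le1/100$. The latter holds for $20\le n<n_0$ and, if the word is rejected, for $20\le n\le N'$. So $1/y_+=O(1)$ in the ranges claimed. If the word is accepted, then $s_+\ge4$ for $n_0<n\le N'$, and hence $y_+(n+1)\le2\delta+y_+(n)/4$. □

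## VIII. The Limit of the Algorithm

The light stocks hold only $O(\kappa)$ of the capital. We now show that they nevertheless decide the limit.

The idea is as follows. Stock 3 begins with most of the capital and drives stocks 4 and 5 close to zero. Being slightly inferior, it eventually disappears. If the guard stands, stocks 4 and 5 recover through a long period in which outcome 2 is favorable, and the same period carries stock 2 past stock 1. If the guard falls, outcome 4 restores them at once, and stock 1 keeps its lead.

*Proof of Theorem 1, part 2):* Put $\psi_1=p_1/S_1$, $\psi_2=p_2/S_2$, and $g=1/S_4$. The heavy stocks evolve according to

$$\begin{aligned}
v_1'&=\psi_1v_1,\qquad v_2'=\big((1-\mu)\psi_1+\mu\psi_2\big)v_2,\\
v_3'&=(1-\gamma)\big((1-q\mu)\psi_1+q\mu\psi_2\big)v_3+\gamma\pi,\\
v_4'&=\big((1-2g^*)\psi_2+2g\big)v_4,\qquad v_5'=\big((1-g^*)\psi_2+g\big)v_5.
\end{aligned} \tag{8.1}$$

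The proof has four steps.

*Step 1 (General estimates):* Let $\phi(x)=x-1-\ln x$. Since $\alpha=\mathbf 1$ at the optimum, we have $\sum_jp_jS_j/S_j^*=Z$, and so $Z(W^*-W_n)=\sum_jp_j\phi(S_j/S_j^*)$. In particular,

$$p_1\phi(1/\psi_1)+p_2\phi(1/\psi_2)+\gamma\pi\,\phi(v_3/\pi)\le2(W^*-W_n). \tag{8.2}$$

By (2.2), it follows that $S_2=(4+o(1))\mu$ for $n\ge N$.

We always have $\psi_1\ge p_1/Z\ge1-5\mu$ and $\psi_2\ge p_2/Z\ge\mu$. For $n\ge1$ we have $v_1+v_2+v_3\ge p_1\ge1$, and hence $\psi_1=1+O(\mu)$.

Each of stocks $2,\cdots,5$ has multiplier at least $\frac12\min(1,\psi_2)$, and at least one if $\psi_2\ge7$. Initially $\psi_2=O(\mu m)=o(1)$. By induction, $\psi_2\le14$ at all times.

Let $\xi_n$ be the value of $\psi_2/\psi_1-1$ at time $n$. It is bounded. On $(0,14]$ we have $(\psi-1)^2=O(\phi(1/\psi))$, so (8.2) and (2.2) give

$$\sum_n\mu^2\xi_n^2=O(\mu\ln m)=o(1).$$

With $\Xi_n=\mu\sum_{k<n}\xi_k$, it follows from (8.1) that, uniformly in $n$,

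$$\ln\frac{v_2}{v_1}=\ln q+\Xi_n+o(1),\qquad\ln\frac{v_3}{v_1}\ge2q\ln q+q\,\Xi_n-2\gamma n-o(1). \tag{8.3}$$

At time zero, and whenever $y_+\ge1/P$, we have $g\le P^{-9}$. The logarithms of the multipliers of stocks 4 and 5 are then $\ln\psi_2+O(P^{-9}/\mu)$. Since $N'\le P^7$, Lemma 9 gives

$$\ln\frac{v_i}{v_1}=\sum_{k<n}\ln(1+\xi_k)+o(1),\qquad i=4,5. \tag{8.4}$$

This holds for $n\le N'$ if the word is rejected, and for $n\le n_0$ if it is accepted.

*Step 2 (Rejection):* Consider time $N'$. Since $\phi(x)\ge x/2-1$ and $\gamma N'\ge R$, inequalities (8.2) and (2.2) give $v_3=o(1)$. As $S_2=(4+o(1))\mu$ and $v_2\le Z$, we get $v_4+v_5\ge(3-o(1))\mu$. By (8.4), both $v_4$ and $v_5$ are at least $\mu$. Hence

$$\Xi_{N'}\ge\mu\sum_{k<N'}\ln(1+\xi_k)\ge\mu\ln(\mu/Z)-o(1)=-o(1).$$

Now (8.3) gives $v_1\le(1+o(1))v_2/q$. Thus, at time $N'$,

$$b_2\ge1-1/q-o(1),\qquad\mu\ln b_4=o(1),\qquad\mu\ln b_5=o(1). \tag{8.5}$$

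*Step 3 (Acceptance):* Start from the time $n_0+O(\ln P)$ of Lemma 9, and let $n_1$ be the first time from then on at which $2v_4+v_5\ge\pi P^{-10}$. In the intervening iterations $S_4\le5P^{-10}$, so each multiplies $v_5$ by at least $P$.

Apply Lemma 1 to the endpoint $u=0$ of (6.4), which gives stock 5 a share of at least $\mu$. It shows that $\ln b_5^n\ge-(\ln m)/\mu$ for all $n$. By (6.3),

$$n_1-n_0\le O(\ln P)+\frac{\ln m}{\mu\ln P}=o(1/\mu).$$

At time $n_0$ we have $v_4/v_5=1+o(1)$ by (8.4), and one iteration changes this ratio by a factor of at most two. Hence $\mu\ln(v_4/v_5)=o(1)$ at time $n_1$. The larger of the two holdings is then at least $\pi P^{-10}/3$. So $\mu\ln v_4$ and $\mu\ln v_5$ are both $o(1)$.

At time $n_1$, the estimate $S_2=(4+o(1))\mu$ gives $v_3\le5/q$. Also $\gamma n_1=o(1)$. Eliminating $\Xi_n$ from (8.3), we find

$$v_2\le(1+o(1))\,q^{-1}v_1^{1-1/q}v_3^{1/q}\le1/q+o(1).$$

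Thus, at time $n_1$,

$$b_1\ge1-6/q-o(1),\qquad\mu\ln b_4=o(1),\qquad\mu\ln b_5=o(1). \tag{8.6}$$

*Step 4 (Passage to the limit):* If the word is accepted, put $i=1$ and $n=n_1$, and let $b^*$ be the optimal portfolio with $u=0$. If it is rejected, put $i=2$ and $n=N'$, and let $b^*$ be the one with $u=1/(1-\mu)$. In both cases $b_i^*=1-o(1)$, and $b^*$ puts nothing on the other of the first two stocks.

We claim that the terms with $j\ne i$ contribute $o(1)$ to $\sum_jb_j^*\ln b_j^n$. For stocks 4 and 5 this follows from $b_j^*=O(\mu)$ and (8.5) or (8.6). For stock 3 it follows from $b_3^*\le\pi$ and $v_3\ge\gamma\pi$.

The light stocks have total share $O(\kappa)$ in $b^*$. The scaled holdings of $x_0$ and the gates are at least $\delta/2$, and the multipliers of the bank stocks are at least $P^{-6}$ from time 1 on. So each light stock has $|\ln b_j^n|=O(\ln(1/\pi)+N'\ln P)=o(1/\kappa)$. This proves the claim.

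By Lemma 1, for every $n'\ge n$,

$$b_i^*\ln b_i^{n'}\ge\sum_jb_j^*\ln b_j^{n'}\ge\sum_jb_j^*\ln b_j^n\ge\ln b_i^n-o(1).$$

Hence $b_i^\infty\ge b_i^n-o(1)$, whatever the light stocks do afterward. Since $q\ge7/\epsilon$, we conclude for large $\ell$ that $b_1^\infty\ge1-\epsilon$ if the word is accepted and $b_1^\infty\le1-b_2^\infty\le\epsilon$ if it is rejected. The assertions about the optimal portfolios are those of Lemma 6. □

## Conclusion

For finite markets given in binary, finding the portfolio selected by Cover's algorithm from the uniform start is complete for exponential time. Knowing all the optimal portfolios in advance does not help. The maximum entropy principle for iterative scaling therefore has no polynomial time counterpart for this algorithm.

The result concerns the worst case and the exact iteration. The hard markets have exponentially rare outcomes, and the simulation uses exponentially many digits of the holdings. Unless EXP equals PSPACE, the digits cannot be dispensed with: no implementation using polynomial memory reaches approximately the same portfolio on every market.
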